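# When is the bidual extension of an integral functional needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\gamma$ be a finite, coercive, nonnegative convex integrand with $\gamma(0)=0$, and let $\Psi$ be its integral functional on a closed subspace $V$ of the associated small Orlicz space. Léonard extended $\Psi$ to the bidual of $V$, where the conjugate $\Psi^*$ has subgradients throughout the relative interior $O$ of its domain. We ask when subgradients can already be found in $V$.

Suppose that $O\neq\emptyset$, and that $\gamma$ is either scalar and not positively homogeneous, or affine on no half-line. Then every point of $O$ has a subgradient in $V$ if and only if the unit ball of $V$ is closed under almost everywhere convergence. This is an analogue of James' theorem, with closure in measure in place of weak compactness.

For strictly convex $\gamma$, the points having a subgradient in $V$ are residual in the domain of $\Psi^*$, for its graph topology, if $O\ne\emptyset$ and $V$ contains no copy of $c_0$. Otherwise they form a meagre set. In both cases, singular components occur only on a meagre set.

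*Keywords:* convex integral functionals, Orlicz spaces, Lagrange multipliers, James' theorem, convergence in measure.

*Mathematics Subject Classification:* 46E30, 46B10, 49N15, 52A41.

## 1. Introduction

Let $(\Omega,\mathcal A,R)$ be a complete $\sigma$-finite measure space. Throughout the paper,

$$\gamma:\mathbb R^d\to[0,\infty[\ \text{ is convex},\qquad \gamma(0)=0,\qquad \lim_{|x|\to\infty}\gamma(x)=\infty. \tag{1.1}$$

Write $I_\gamma(u)=\int\gamma(u)\,dR$ and $\theta(x)=\max(\gamma(x),\gamma(-x))$. The small Orlicz space

$$U=\{u:\Omega\to\mathbb R^d \text{ measurable};\ I_\gamma(tu)<\infty\ \text{ for all } t\in\mathbb R\}$$

is a Banach space for the norm $\|u\|=\inf\{c>0;\ I_\theta(u/c)\le1\}$.

Fix a norm-closed subspace $V$ of $U$. Let $\Psi$ be the restriction of $I_\gamma$ to $V$, and $\Psi^*$ its conjugate on the algebraic dual $V^*$. Put

$$D=\operatorname{dom}\Psi^*,\qquad O=\operatorname{ridom}\Psi^*,$$

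so that $O$ is the algebraic interior of $D$ in its affine hull. A point $\ell\in D$ is called *regular* if

$$\partial\Psi^*(\ell)\cap V\neq\emptyset, \tag{1.2}$$

that is, if $\Psi-\ell$ attains its minimum on $V$.

**The motivations.** The number $\Psi^*(\ell)$ is the least entropy $I_{\gamma^*}(f)$ of a function $f$ whose moments against $V$ are given by $\ell$. The subgradients of $\Psi^*$ at $\ell$ are the Lagrange multipliers of this problem.

Léonard [Lé1] warned that regular points may be scarce in infinite dimension. For this reason he computed, for $d=1$, the greatest convex weak\* lower semicontinuous extension $\overline\Psi$ of $\Psi$ to the algebraic bidual $V^{**}$. In that space every point of $O$ has a multiplier. The multiplier need not belong to $V$, and it may have a singular component, which is not a function at all.

For which spaces $V$, and for how many $\ell$, does this enlargement actually come into play? The set $O$ consists of the forms $\ell$ for which $\Psi-\ell$ is coercive; it contains $0$ when $\gamma$ is even. So we ask in particular for which $V$ coercivity alone guarantees a minimizer.

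**The results.** Say that a convex set $C\subset U$ is *closed in measure* if it contains every $u$ with $I_\gamma(u)<\infty$ which is the a.e. limit of a norm-bounded sequence of $C$. For a subspace this means, by scaling, that its unit ball is closed under a.e. convergence.

Suppose first that $O\ne\emptyset$.

- If $d=1$ and $\gamma$ is not positively homogeneous, all the points of $O$ are regular if and only if $V$ is closed in measure (Theorem 4.4). Homogeneous integrands have to be excluded.
- For any $d$, the same holds if $\gamma$ is affine on no half-line. The equivalence then extends to minimization over any nonempty closed convex subset of $V$ (Theorem 4.3).

Suppose now that $\gamma$ is strictly convex, and give $D$ the topology of the graph of $\Psi^*$.

- If $O\neq\emptyset$, a generic $\ell$ has a unique multiplier, and it is a function. This holds on the whole of $O$ if and only if the topological bidual of $V$ is stable under taking absolutely continuous parts (Theorem 5.2).
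- Regular points are residual if $O\ne\emptyset$ and $V$ contains no copy of $c_0$, and meagre otherwise. If $O=\emptyset$, a generic $\ell$ has no multiplier even in $V^{**}$ (Theorem 5.4).

**Some known results.** The conjugates of integral functionals were computed by Rockafellar [Roc] and, on Orlicz spaces, by Kozek [Koz]. The existence and the shape of multipliers in biduals are studied in [Lé1] and [Lé2].

That closure in measure is *sufficient* for existence is a classical principle, due to Komlós [Kom] and to Bukhvalov and Lozanovskii [BuL]. The subspaces of $L_1$ which are closed in measure are Godefroy's nicely placed subspaces [God]. They are exactly those which are $L$-summands in their biduals [HWW, Chapter IV]. Our contribution is the converse: the coercive linear perturbations of a single integrand, fixed in advance, detect this property.

Variational forms of James' theorem were proved by Saint Raymond [SaR] and by Pérez-Aros and Thibault [PéT]. They assume attainment for all linear perturbations, or for a Mackey open set of them, and conclude that sublevel sets are weakly compact. The set $O$ is only norm open, and that conclusion fails here, already for the area functional on $L_1$. We use instead a local theorem of Moors and White [MoW], recalled at (2.4). Our Proposition 2.1 is a relative of the descriptions of weak\* closures modulo a cone given by Cascales, Orihuela and Pérez [COP].

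Generic attainment is classical under the Radon–Nikodým property, by Stegall's principle [Ste]. Theorem 5.4 gives a necessary and sufficient condition for strictly convex integrands. It covers spaces without that property, such as $L_1[0,1]$, and all their closed subspaces.

**Outline of the paper.** Section 2 contains an abstract approximation result. Section 3 collects the duality theory of $U$ and $V$. Regularity of all the points of $O$ is characterized in Section 4, and generic points are studied in Section 5. Section 6 treats the area integrand and the entropy.

## 2. Tools from convex analysis

For a Banach space $X$, we write $X'$ and $X''$ for its topological dual and bidual. For a convex function $F$ on $X$, the conjugate of $F^*$ on $X''$ is denoted by $\overline F$. The convex indicator of a set $A$ is $\iota_A$, and its support function is $\sigma_A$.

**Known facts.** The first two can be found in [Zăl].

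**(2.1) Result.** If $F,G$ are proper convex and $F$ is finite and continuous at a point of $\operatorname{dom}G$, then $\partial(F+G)=\partial F+\partial G$ and
$$(F+G)^*(\ell)=\min\{F^*(\ell_1)+G^*(\ell_2);\ \ell_1+\ell_2=\ell\}.$$

In the next two statements, $H$ is a proper lower semicontinuous convex function on a Banach space.

**(2.2) Result.** The algebraic interior of $\operatorname{dom}H$ equals its norm interior. On this set, $H$ is continuous and $\partial H$ is locally bounded, with nonempty weak\* compact values. Whenever $y_n\to y$ and $y_n'\in\partial H(y_n)$ is a bounded sequence, its weak\* cluster points belong to $\partial H(y)$.

**(2.3) Result** (Brøndsted and Rockafellar [BrR]). Suppose that $H(y)+H^*(y')\le\langle y',y\rangle+\varepsilon$, and let $\lambda>0$. There exist $z$ and $z'\in\partial H(z)$ with $\|z-y\|\le\varepsilon/\lambda$ and $\|z'-y'\|\le\lambda$.

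In this situation,
$$H^*(z')=\langle z',z\rangle-H(z)\le H^*(y')+\lambda\|y\|+\varepsilon. \tag{2.3.a}$$
Taking $\lambda=\varepsilon/(1+\|y\|)$ gives a known refinement (compare [Bor]):

(2.3.b) every $y'\in\operatorname{dom}H^*$ is the norm limit of a sequence $(z'_n)$ in the range of $\partial H$ such that $H^*(z_n')\to H^*(y')$.

**(2.4) Result** (Moors and White [MoW, Theorem 4.13]). Let $X$ be a Banach space and $\varphi$ a continuous convex function on a nonempty open convex set $A\subset X'$. If $\partial\varphi(\ell)\cap X\neq\emptyset$ for every $\ell\in A$, then $\partial\varphi(\ell)\subset X$ for every $\ell\in A$.

**Approximation by interior subgradients.**

**Proposition 2.1.** *Let $F$ be a proper lower semicontinuous convex function on a Banach space $X$. Let $E\subset\operatorname{dom}F^*$ be convex, with nonempty interior. If $\xi\in X''$ and $\overline F(\xi)<\infty$, there exist a sequence $\xi_n\to\xi$ in norm and a bounded sequence $(z_n)$ in $\partial F^*(\operatorname{int}E)$ such that*
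$$\limsup_n\big[\overline F(z_n)+\sigma_E(\xi_n-z_n)\big]\le\overline F(\xi). \tag{2.5}$$

*Proof.* Replacing $F$ by $F-\ell_0$ and $E$ by $E-\ell_0$ subtracts $\langle\xi,\ell_0\rangle$ from both sides of (2.5). So we may assume that $0\in\operatorname{int}E$. Then $\overline F\ge-F^*(0)$, and $\sigma_E\ge\rho\|\cdot\|$ for some $\rho>0$.

Let $1/2<r<1$. The norm closure $K$ of $rE$ lies in $\operatorname{int}E$. Put $H=F^*+\iota_K$, so that $H^*(\xi)\le\overline F(\xi)$. By (2.3.b), there are $\ell\in K$ and $\xi'\in\partial H(\ell)$ with
$$\|\xi'-\xi\|\le1-r,\qquad H^*(\xi')\le\overline F(\xi)+1-r.$$
By (2.1), $\xi'=z+\eta$, where $z\in\partial F^*(\ell)$ and $\langle\eta,\ell\rangle=r\sigma_E(\eta)$. Therefore
$$\overline F(z)+r\sigma_E(\eta)=\langle\xi',\ell\rangle-F^*(\ell)=H^*(\xi')\le\overline F(\xi)+1-r.$$
It follows that $\sigma_E(\eta)$, $\|\eta\|$ and $\|z\|$ are bounded independently of $r$. Let $r\to1$. ∎

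## 3. The biduals of $U$ and $V$

**The space $U$.** An *exhaustion* is an increasing sequence of sets of finite measure whose union is $\Omega$ up to a null set. We use the following standard facts [Koz], [Roc].

For $u\in U$, one has $\|u\|\le1+I_\theta(u)$, and $I_\theta(u)\le\|u\|$ if $\|u\|\le1$. If $(h_n)$ is a uniformly bounded sequence of scalar functions tending to $0$ a.e., then $\|h_nu\|\to0$.

The dual $U'$ is a space of functions acting by $u\mapsto\int f\cdot u\,dR$, and $\|hf\|\le\|h\|_\infty\|f\|$ for scalar $h$. It contains $L_\infty(B;\mathbb R^d)$ continuously when $R(B)<\infty$. The restriction $\Phi$ of $I_\gamma$ to $U$ is continuous, and $\Phi^*=I_{\gamma^*}$ on $U'$. Put
$$\Delta=\{f\in U';\ I_{\gamma^*}(f)<\infty\},\qquad \gamma^\infty(x)=\lim_{t\to\infty}\gamma(tx)/t.$$

The next lemma is essentially known; see [Roc], [Koz], [BuL] and [Lé1, Theorem 6.3]. We prove it in the form needed here.

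**Lemma 3.1.**

(a) *For $\xi\in U''$, there is a unique function $\xi^{\rm ac}$ such that, for some exhaustion $(B_k)$,*
$$\langle\xi,f\rangle=\int f\cdot\xi^{\rm ac}\,dR$$
*for every bounded $f$ vanishing outside some $B_k$. The map $\xi\mapsto\xi^{\rm ac}$ is a contractive linear projection of $U''$ onto a space of functions $L\supset U$, which act on $U'$ by integration.*

(b) *Put $\xi^{\rm s}=\xi-\xi^{\rm ac}$ and $S(\xi)=\sigma_\Delta(\xi^{\rm s})$. Then $0\le S(\xi)\le\|\xi\|$ and*
$$\overline\Phi(\xi)=I_\gamma(\xi^{\rm ac})+S(\xi),\qquad \sigma_\Delta(\xi)=I_{\gamma^\infty}(\xi^{\rm ac})+S(\xi). \tag{3.1}$$

(c) *If a bounded sequence of $L$ converges a.e. to $u$, each of its weak\* cluster points $\xi$ satisfies $\xi^{\rm ac}=u$.*

*Proof.* (a) Partition $\Omega$ into sets $B$ of finite measure, and apply the Yosida–Hewitt decomposition [YoH] to $\xi$ on each $L_\infty(B;\mathbb R^d)$. The purely finitely additive part is carried by sets of arbitrarily small measure. This gives $\xi^{\rm ac}$ and $(B_k)$. Uniqueness and linearity follow by intersecting exhaustions.

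For $f\in U'$, test $\xi$ on $f\operatorname{sgn}(f\cdot\xi^{\rm ac})\mathbf 1_{B_k\cap\{|f|\le k\}}$. This gives $\int|f\cdot\xi^{\rm ac}|\,dR\le\|\xi\|\|f\|$, and the remaining assertions follow.

(b) Put $u=\xi^{\rm ac}$. Young's inequality gives $\overline\Phi(\xi)\le I_\gamma(u)+S(\xi)$. Conversely, for $f,g\in\Delta$, let
$$A_k=B_k\cap\{|f|+|g|\le k\},\qquad f_k=g\mathbf 1_{A_k}+f\mathbf 1_{\Omega\setminus A_k}.$$
Then $\langle\xi^{\rm s},f_k\rangle=\langle\xi^{\rm s},f\rangle$. Testing on $f_k$ and using dominated convergence, we get
$$\overline\Phi(\xi)\ge\int[g\cdot u-\gamma^*(g)]\,dR+\langle\xi^{\rm s},f\rangle.$$
Take for $g$ the element of least norm of $\partial\gamma(u)$ on $B_j\cap\{|u|\le j\}$, and $0$ elsewhere. Letting $j\to\infty$ proves the first formula.

The second formula follows from $\sigma_\Delta(\xi)=\lim_{t\to\infty}\overline\Phi(t\xi)/t$ by monotone convergence. Finally, $0\in\Delta$, and Goldstine's theorem gives $\overline\Phi\le1$ on the unit ball of $U''$. This yields the bounds on $S$.

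(c) By Egorov's theorem, the convergence is uniform on each set of some exhaustion. Hence $u$ has the property stated in (a). ∎

Since $S$ is sublinear, (b) shows that it is norm continuous. For $z\in L$ we have $\|z\|=\sup_{\|f\|\le1}\int|f\cdot z|\,dR$. So norm convergence in $L$ implies convergence in $L_1$ on sets of finite measure, and for $d=1$ the norm is monotone in $|z|$. We shall also use
$$z\in L,\quad I_\theta(z)<\infty\quad\Longrightarrow\quad\operatorname{dist}(z,U)\le1. \tag{3.2}$$
To see this, choose a set $A$ of finite measure on which $z$ is bounded, with $I_\theta(z\mathbf 1_{\Omega\setminus A})\le1$. The truncations of $z\mathbf 1_{\Omega\setminus A}$ lie in the unit ball of $U$ and converge weak\* to it.

**The subspace $V$.** We identify $V''$ with $V^{\perp\perp}\subset U''$. Then $V''\cap U=V$.

**Lemma 3.2.**

(a) *We have $D\subset V'$, and $\Psi^*(\ell)=\min\{I_{\gamma^*}(f);\ f\in U',\ f_{|V}=\ell\}$ for $\ell\in V'$. On $V''$, one has $\overline\Psi=\overline\Phi$ and $\sigma_D=\sigma_\Delta$.*

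(b) *The set $O$ is the norm interior of $D$ in $V'$. A form $\ell$ belongs to $O$ if and only if $\Psi-\ell\ge\rho\|\cdot\|-c$ for some $\rho>0$ and $c\in\mathbb R$.*

(c) *Every $\xi\in V^{**}$ with $\overline\Psi(\xi)<\infty$ is norm continuous on $V'$.*

*Proof.* Since $\Psi\le1$ on the unit ball, $\|\ell\|\le1+\Psi^*(\ell)$. The formula for $\Psi^*$ is (2.1) applied to $\Phi+\iota_V$. It implies the other two identities in (a).

Let $K=\{\Psi^*\le1\}$, a closed bounded convex set containing $0$. If $\|\ell\|\le1$, then $\ell(v)\le1+\Psi(v)+\Psi(-v)$, so (2.1) gives $\ell\in K-K$. Thus the affine hull of $D$ is $V'$. Now (b) follows from (2.2), because the inequality in (b) says that $\Psi^*\le c$ on the ball of radius $\rho$ about $\ell$.

For (c) we use the classical argument on convex series. The form $\xi$ is bounded above on $K$. Suppose that $\ell_n\in K$ and $\langle\xi,\ell_n\rangle\le-n2^n$, and put $\ell=\sum_{n\ge1}2^{-n}\ell_n$. As $\ell-2^{-n}\ell_n\in K$, we get $\langle\xi,\ell\rangle\le\sup_K\xi-n$ for every $n$, which is absurd. So $\xi$ is bounded on $K-K$, which contains the unit ball. ∎

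By (c), the algebraic subgradients of $\Psi^*$ are just the linear extensions to $V^*$ of its subgradients in $V''$. From now on, $\partial\Psi^*(\ell)$ is taken in $V''$, and uniqueness of a multiplier is understood in that space.

## 4. Existence of minimizers and closure in measure

In this section $O\neq\emptyset$. Let $C$ be a nonempty closed convex subset of $V$, let $\overline C$ be its weak\* closure in $V''$, and put $F=\Psi+\iota_C$. By (2.1),
$$\overline F=\overline\Psi+\iota_{\overline C}.$$
Since $F^*\le\Psi^*$, Proposition 2.1 applies with $E=D$.

For $x,y\in\mathbb R^d$, put
$$\kappa(x,y)=\gamma(y)+\gamma^\infty(x-y)-\gamma(x).$$
This function is lower semicontinuous. The quotient $[\gamma(y+t(x-y))-\gamma(y)]/t$ increases to $\gamma^\infty(x-y)$ as $t\to\infty$. Hence $\kappa\ge0$, and

(4.1) if $x\ne y$ and $\kappa(x,y)=0$, then $\gamma$ is affine on the half-line issued from $y$ through $x$.

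**Lemma 4.1.** *Suppose that $\partial F^*(O)\subset L$. Let $\xi\in\overline C$ and $u=\xi^{\rm ac}$, with $I_\gamma(u)<\infty$. Let $\xi_n,z_n$ be given by Proposition 2.1, and put $u_n=\xi_n^{\rm ac}$. Then, along a subsequence,*

- *$u_n\to u$ in norm and a.e.;*
- *$\gamma(u_n)\to\gamma(u)$ in $L_1$;*
- *$\kappa(u_n,z_n)\to0$ in $L_1$ and a.e.*

*Proof.* The first assertion follows from Lemma 3.1(a). Since $z_n^{\rm s}=0$, formula (3.1) gives
$$\overline F(z_n)+\sigma_D(\xi_n-z_n)=\int[\gamma(u_n)+\kappa(u_n,z_n)]\,dR+S(\xi_n).$$
As $S(\xi_n)\to S(\xi)$, the singular terms cancel in (2.5), and
$$\limsup_n\int[\gamma(u_n)+\kappa(u_n,z_n)]\,dR\le I_\gamma(u).$$
The lemmas of Fatou and Scheffé give the other two assertions. ∎

**Integrands which are affine on no half-line.**

**Proposition 4.2.** *Suppose that $\gamma$ is affine on no half-line and that $\partial F^*(O)\subset L$. If $\xi\in\overline C$ and $I_\gamma(\xi^{\rm ac})<\infty$, then $\xi^{\rm ac}$ belongs to the norm closure of $\partial F^*(O)$.*

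*Proof.* We keep the notation of Lemma 4.1. At almost every point, $\gamma(z_n)\le\gamma(u_n)+\kappa(u_n,z_n)$ is bounded, so $(z_n)$ is bounded by (1.1). Every cluster value $y$ satisfies $\kappa(u,y)=0$. By (4.1), $z_n\to u$ a.e.

Choose $\ell_0\in O$ and an extension $f_0\in\Delta$ of $\ell_0$. For $z\in L$ and $\eta\in V''$, put
$$J(z)=\int[\gamma(z)-f_0\cdot z]\,dR,\qquad S_0(\eta)=S(\eta)-\langle\eta^{\rm s},f_0\rangle,\qquad \sigma_0(\eta)=\sigma_D(\eta)-\langle\eta,\ell_0\rangle.$$
The function $S_0$ is nonnegative and norm continuous. Since $\gamma^\infty(x)\ge f_0\cdot x$ a.e., (3.1) gives $\sigma_0\ge S_0$. Since $\ell_0$ is interior to $D$, we have $\sigma_0\ge\rho\|\cdot\|$ for some $\rho>0$.

Inequality (2.5) now reads
$$\limsup_n\,[J(z_n)+\sigma_0(\xi_n-z_n)]\le J(u)+S_0(\xi). \tag{4.2}$$
The integrand of $J$ is at least $-\gamma^*(f_0)\in L_1$. So Fatou's lemma gives $\liminf J(z_n)\ge J(u)$.

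If $S_0(\xi)=0$, then (4.2) forces $\|\xi_n-z_n\|\to0$. Thus $z_n\to\xi$ in norm, $\xi=u$, and the result holds.

In general, $\sigma_0(\xi_n-z_n)\ge S_0(\xi_n)\to S_0(\xi)$, so (4.2) gives $J(z_n)\to J(u)$. Let $\zeta\in\overline C$ be a weak\* cluster point of $(z_n)$. By Lemma 3.1(c), $\zeta^{\rm ac}=u$. By weak\* lower semicontinuity,
$$J(u)+S_0(\zeta)=\overline\Psi(\zeta)-\langle\zeta,\ell_0\rangle\le\lim_nJ(z_n)=J(u).$$
Hence $S_0(\zeta)=0$, and the previous case applies to $\zeta$. ∎

**Theorem 4.3.** *Suppose that $O\neq\emptyset$ and that $\gamma$ is affine on no half-line. For a nonempty closed convex set $C\subset V$, the following are equivalent.*

(a) *For every $\ell\in O$, the function $\Psi-\ell$ attains its minimum on $C$.*

(b) *The set $C$ is closed in measure.*

*The implication* (b)$\Rightarrow$(a) *holds for every $\gamma$ satisfying* (1.1).

*Proof.* (b)$\Rightarrow$(a). This is the classical argument. By Lemma 3.2(b), a minimizing sequence is norm bounded. It is therefore bounded in $L_1(pR)$ for a suitable integrable weight $p>0$. By Komlós' theorem, the Cesàro means $v_n$ of a subsequence converge a.e. to a function $u$.

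These means are still minimizing, and $I_\gamma(v_n)$ is bounded. So $I_\gamma(u)<\infty$ and $u\in C$. Extend $\ell$ to some $f\in\Delta$. Fatou's lemma, applied to $\gamma(v_n)-f\cdot v_n\ge-\gamma^*(f)$, shows that $u$ is a minimizer.

(a)$\Rightarrow$(b). Assertion (a) says that $\partial F^*(\ell)$ meets $V$ for every $\ell\in O$. By (2.4), $\partial F^*(O)\subset V\cap\overline C=C$.

Let a bounded sequence of $C$ converge a.e. to $u$, with $I_\gamma(u)<\infty$. A weak\* cluster point $\xi\in\overline C$ of this sequence satisfies $\xi^{\rm ac}=u$. Proposition 4.2 gives $u\in C$. ∎

**Scalar integrands.** For subspaces and $d=1$, affine half-lines can be allowed. There is one necessary exception. If $\gamma$ is positively homogeneous, then $\Psi^*$ vanishes on $D$, and $0\in\partial\Psi^*(\ell)$ for every $\ell\in D$, whatever $V$ is.

**Theorem 4.4.** *Suppose that $d=1$, that $\gamma$ is not positively homogeneous and that $O\neq\emptyset$. Then every point of $O$ is regular if and only if $V$ is closed in measure.*

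*Proof.* Sufficiency was proved in Theorem 4.3. Conversely, suppose that every point of $O$ is regular, and put
$$W=\{\xi^{\rm ac};\ \xi\in V''\}.$$
This vector space contains $V$. By Lemma 3.1(c), it is enough to prove that $W=V$. Every element of $W$ has a positive multiple on which $I_\gamma$ is finite.

By (2.4), $\partial\Psi^*(O)\subset V$. So, for $u\in W$ with $I_\gamma(u)<\infty$, Lemma 4.1 with $C=V$ provides $u_n\in W$ and $z_n\in V$. Put $w_n=u_n-z_n\in W$. Let $a=\gamma^\infty(1)$ and $b=\gamma^\infty(-1)$; both lie in $]0,\infty]$. Up to the reflection $x\mapsto-x$, there are three cases.

*Case 1: $a=b=\infty$.* The finiteness of $\kappa(u_n,z_n)$ forces $w_n=0$. So $u=\lim z_n\in V$, and $W=V$.

*Case 2: $a=\infty$ and $b<\infty$.* Now $u_n\le z_n$, and therefore
$$0\le u_+-\min(u_+,|z_n|)\le|u-u_n|.$$
Hence $u_+\in U$. By scaling and changing signs, $W\subset U$. In particular $I_\gamma$ is finite on $W$.

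The function $g(x)=\gamma(x)+bx$ is convex and nondecreasing, with $g(0)=0$. On $[0,\infty[$ it is superadditive and dominates $\theta$. With $y_n=(z_n)_+-(u_n)_+\ge0$, we obtain
$$\kappa(u_n,z_n)=g(z_n)-g(u_n)\ge g((z_n)_+)-g((u_n)_+)\ge\theta(y_n).$$
Thus $\|y_n\|\le1$ for large $n$. Moreover $|w_n|\le y_n+(u_n)_-$.

If $u\ge0$, it follows that $\operatorname{dist}(u,V)\le1$. The same holds for $tu$ for every $t>0$, so every nonnegative element of $W$ lies in $V$. For a general $u\in W$, this applies to $-w_n$. Hence $u_n\in V$, and $u\in V$.

*Case 3: $a,b<\infty$.* By reflection, we may assume that $\gamma$ is not linear on $[0,\infty[$. Then there is $\alpha>0$ such that $\gamma$ is not affine on $[y,\infty[$ for any $y<\alpha$.

Since $\theta$ is Lipschitz, $L_1$ embeds continuously in $U$. We have
$$\min(a,b)\,|w_n|\le\kappa(u_n,z_n)+\gamma(u_n),$$
and the right-hand side converges in $L_1$. In particular $u_n\in U$, so again $W\subset U$. By the Dunford–Pettis theorem, a subsequence of $(w_n)$ converges weakly in $L_1$ to some $w$. Then $z_n$ converges weakly in $U$ to $v=u-w$, which lies in $V$. Weak lower semicontinuity gives
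$$I_\gamma(v)+I_{\gamma^\infty}(w)\le I_\gamma(u).$$
So $\kappa(u,v)=0$ a.e. By (4.1), $v\ge\alpha$ where $w>0$. Where $w<0$, the function $\gamma$ has slope $-b<0$ on $]-\infty,v]$, so $v\le0$. Consequently,
$$-u_-\le w\le(u-\alpha)_+ .$$

Apply this to $tu$ and divide by $t$. As $\|(u-\alpha/t)_+\|\to0$ when $t\to0$, we obtain the following statement:

(4.3) for $u\in W$ and $\varepsilon>0$, there is $w\in u+V$ with $w_-\le u_-$ and $\|w_+\|\le\varepsilon$.

Apply (4.3) again, to $-w$. This gives $w'\in-u+V$ with $w'_-\le w_+$ and $\|w'_+\|\le\varepsilon$. Hence $\operatorname{dist}(u,V)\le2\varepsilon$ for every $\varepsilon>0$, and $u\in V$. ∎

## 5. The multiplier of a generic point

In this section $\gamma$ is strictly convex, and $O$ may be empty. The *graph topology* of $D$ is defined by the distance
$$\|\ell-\ell'\|+|\Psi^*(\ell)-\Psi^*(\ell')|.$$
It is completely metrizable, since the graph of $\Psi^*$ is a $G_\delta$ subset of its closed epigraph. Regular points are dense for this topology, by (2.3.b) with $H=\Psi$.

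On $O$, the graph topology is the norm topology. If $O\neq\emptyset$, then $O$ is open and dense in $D$, because $\Psi^*$ is continuous along the segments of $D$.

**Singular components.**

**Lemma 5.1.**

(a) *If $\partial\Psi^*(\ell)\neq\emptyset$, all its elements have the same absolutely continuous part $u_\ell$.*

(b) *If $\ell\in O$ and $u_\ell\in V''$, then $\partial\Psi^*(\ell)=\{u_\ell\}$.*

(c) *For $t>0$, the function $\ell\mapsto I_\theta(tu_\ell)$ is lower semicontinuous on $O$.*

*Proof.* Choose $f\in\Delta$ extending $\ell$ with $I_{\gamma^*}(f)=\Psi^*(\ell)$. For $\xi\in V''$,
$$\overline\Psi(\xi)+\Psi^*(\ell)-\langle\xi,\ell\rangle=\int[\gamma(\xi^{\rm ac})+\gamma^*(f)-f\cdot\xi^{\rm ac}]\,dR+\big[S(\xi)-\langle\xi^{\rm s},f\rangle\big]. \tag{5.1}$$
Both brackets are nonnegative, and both vanish if $\xi\in\partial\Psi^*(\ell)$. In that case $\xi^{\rm ac}(\omega)$ is a.e. the unique minimizer of $x\mapsto\gamma(x)-f(\omega)\cdot x$. This proves (a).

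Under the assumptions of (b), every $\xi\in\partial\Psi^*(\ell)$ satisfies $\xi^{\rm s}\in V''$ and $\sigma_D(\xi^{\rm s})=S(\xi)=\langle\xi^{\rm s},\ell\rangle$. Since $\ell$ is interior to $D$, $\xi^{\rm s}=0$.

For (c), we use a familiar effect of strict convexity (compare [Vis]). Let $\ell_n\to\ell$ in $O$ and $\xi_n\in\partial\Psi^*(\ell_n)$. At $\xi_n$, the left-hand side of (5.1) equals
$$\Psi^*(\ell)-\Psi^*(\ell_n)+\langle\xi_n,\ell_n-\ell\rangle,$$
which tends to $0$ by (2.2). So, along a subsequence, $u_{\ell_n}(\omega)$ is a.e. a minimizing sequence of $x\mapsto\gamma(x)-f(\omega)\cdot x$. A finite convex function on $\mathbb R^d$ with a unique minimizer has all its minimizing sequences converging to it. Thus $u_{\ell_n}\to u_\ell$ a.e. along this subsequence, and Fatou's lemma gives (c). ∎

**Theorem 5.2.** *Suppose that $\gamma$ is strictly convex and that $O\ne\emptyset$. Let $G$ be the set of all $\ell\in O$ such that $\partial\Psi^*(\ell)$ consists of one element, with no singular component.*

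(a) *The set $G$ is residual in $O$.*

(b) *One has $G=O$ if and only if $\xi^{\rm ac}\in V''$ for every $\xi\in V''$.*

*Proof.* (a) Let $\overline\Theta$ be the biconjugate on $U''$ of $I_\theta$. The integrand $\theta$ defines the same normed space $U$ as $\gamma$, and $I_{\theta^*}\le1$ on the unit ball of $U'$. So Lemma 3.1(b), applied to $\theta$, gives $\overline\Theta=I_\theta$ on $L$ and
$$\overline\Theta(\xi)\ge I_\theta(\xi^{\rm ac})+\|\xi^{\rm s}\|. \tag{5.2}$$

For $k\ge1$ and $\ell\in O$, put
$$a_k(\ell)=\min_{\xi\in\partial\Psi^*(\ell)}\overline\Theta(\xi/k),\qquad b_k(\ell)=I_\theta(u_\ell/k).$$
These $[0,\infty]$-valued functions are lower semicontinuous, by (2.2) and Lemma 5.1(c). Hence their common points of continuity form a residual set. By Lemma 5.1(b), $a_k=b_k$ at the regular points, which are dense. So $a_k=b_k$ at every common point of continuity $\ell$.

At such a point, choose $k$ larger than the norms of the elements of $\partial\Psi^*(\ell)$. Then $a_k(\ell)=b_k(\ell)\le1$, and (5.2) shows that some element of $\partial\Psi^*(\ell)$ has no singular component. By Lemma 5.1(b), $\ell\in G$.

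(b) Sufficiency is Lemma 5.1(b). Conversely, if $G=O$, Proposition 4.2 applies with $C=V$. It gives $\xi^{\rm ac}\in V''$ for every $\xi$ in the unit ball of $V''$. ∎

**Regular points.** It remains to decide whether a function in $V''$ belongs to $V$. The next lemma follows the classical argument for Pełczyński's property (u).

**Lemma 5.3.**

(a) *For $z\in V''\cap L$, there are $v_m\in V$ and scalar functions $0\le h_m\uparrow1$ such that $h_mz\in U$ and $\|h_mz-v_m\|\le2^{-m}$ for all $m\ge1$.*

(b) *One has $V''\cap L=V$ if and only if $V$ contains no isomorphic copy of $c_0$.*

*Proof.* (a) Choose an exhaustion $(A_k)$ such that $z$ is bounded on each $A_k$. The functions $z\mathbf 1_{A_k}$ converge weak\* to $z$, which annihilates $V^\perp$. So their classes tend weakly to $0$ in $U/V$. By Mazur's theorem, convex combinations over successive blocks of indices tend to $0$ in the norm of $U/V$, as fast as we wish.

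(b) Let $z\in V''\cap L$. With the notation of (a), for $f\in U'$,
$$\sum_m|\langle f,v_{m+1}-v_m\rangle|\le\int|f\cdot z|\,dR+2\|f\|<\infty.$$
In a Banach space with no copy of $c_0$, such a series converges in norm [BeP]. Since $v_m\to z$ weak\*, we then get $z\in V$.

Conversely, the partial sums $s_n$ of a $c_0$-basic sequence in $V$ converge weak\* to some $\xi\in V''\setminus V$. For $f\in U'$, the sequence $(f\cdot s_n)$ is weakly Cauchy in $L_1$, hence weakly convergent. So $A\mapsto\langle\xi,f\mathbf 1_A\rangle$ is countably additive. Evaluating it on the sets $B_k\cap\{|f|\le k\}$ of Lemma 3.1 gives $\langle\xi,f\rangle=\int f\cdot\xi^{\rm ac}\,dR$. Thus $\xi\in L$. ∎

**Theorem 5.4.** *Suppose that $\gamma$ is strictly convex, and give $D$ its graph topology.*

(a) *If $O\ne\emptyset$ and $V$ contains no copy of $c_0$, the regular points form a residual set.*

(b) *If $O\ne\emptyset$ and $V$ contains a copy of $c_0$, the regular points form a meagre set.*

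(c) *If $O=\emptyset$, the points at which $\Psi^*$ has a subgradient in $V^{**}$ form a meagre set.*

*Proof.* Statement (a) follows from Theorem 5.2(a) and Lemma 5.3(b).

(b) By Lemma 5.3, there is $z\in(V''\cap L)\setminus V$ with $\|z\|\le1$. Then $I_\gamma(z)\le1$. Since $V''\cap U=V$, the number $\delta=\operatorname{dist}(z,U)$ is positive. The sets
$$G_k=\{\ell\in O;\ I_\theta(4u_\ell/\delta)\le k\}$$
are closed in $O$ and cover its regular points. By (3.2),
$$\operatorname{dist}(u_\ell,U)\le\delta/4\qquad\text{for }\ell\in G_k. \tag{5.3}$$

Suppose that some $G_k$ has nonempty interior. This interior contains a regular point $\ell_0$, with a multiplier $v_0\in V$. Take $v_m,h_m$ as in Lemma 5.3(a), and put
$$r_m=h_mz-v_m,\qquad z_m=v_0+\tfrac12(z-v_m)\in V''\cap L.$$
Then $z_m\to v_0$ both a.e. and weak\*, whereas $\operatorname{dist}(z_m,U)=\delta/2$.

By convexity,
$$\gamma(z_m)\le\tfrac14\gamma(4v_0)+\tfrac12\gamma(z)+\tfrac14\sum_{j\ge1}\gamma(2r_j).$$
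The right-hand side is integrable, because $I_\gamma(2r_j)\le2^{1-j}$. Hence $I_\gamma(z_m)\to I_\gamma(v_0)$, and
$$\overline\Psi(z_m)+\Psi^*(\ell_0)-\langle z_m,\ell_0\rangle\to0.$$
Apply (2.3) to $H=\Psi^*$, with $\lambda=\sqrt\varepsilon$. It gives $\ell_m\to\ell_0$ and $\xi_m\in\partial\Psi^*(\ell_m)$ with $\|\xi_m-z_m\|\to0$. Taking absolutely continuous parts, we get $\operatorname{dist}(u_{\ell_m},U)\to\delta/2$. This contradicts (5.3). So every $G_k$ is nowhere dense, as is $D\setminus O$.

(c) Let $N_k$ be the set of points having a subgradient of norm at most $k$ in $V''$. It is closed by (2.2). By Lemma 3.2(c), it suffices to show that $N_k$ has empty interior.

Otherwise its interior contains a regular point $\ell_0$, with a multiplier $v_0\in V$. The convex function $g=\Psi-\ell_0+\Psi^*(\ell_0)$ is nonnegative and vanishes at $v_0$. Its infimum on the sphere
$$\{v\in V;\ \|v-v_0\|=k+\|v_0\|+1\}$$
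is zero. Indeed, a positive infimum would make $g$ coercive, and then $\ell_0\in O$.

Choose $v_n$ on this sphere with $g(v_n)\to0$, and apply (2.3) to $H=\Psi$, with $\lambda=\sqrt\varepsilon$. We get $v_n'\in V$ and $\ell_n\in\partial\Psi(v_n')$ such that $\|v_n'-v_n\|\to0$ and $\|\ell_n-\ell_0\|\to0$. By (2.3.a) and lower semicontinuity, $\ell_n\to\ell_0$ in the graph topology.

By Lemma 5.1(a), every $\xi\in\partial\Psi^*(\ell_n)$ has $\xi^{\rm ac}=v_n'$. So $\|\xi\|\ge\|v_n'\|>k$ for large $n$. Thus $\ell_n\notin N_k$, a contradiction. ∎

## 6. Two consequences

In this section $R$ is finite.

**The area integrand.** Let $\gamma(x)=\sqrt{1+|x|^2}-1$. Then $U=L_1(R;\mathbb R^d)$ with an equivalent norm, and $\Delta$ is the closed unit ball of $L_\infty$. So $O$ consists of the restrictions to $V$ of the functions $f$ with $\|f\|_\infty<1$. Put
$$A_f(v)=\int\Big(\sqrt{1+|v|^2}-f\cdot v\Big)\,dR.$$

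**Corollary 6.1.** *Let $R$ be finite.*

(a) *A nonempty closed convex set $C\subset L_1(R;\mathbb R^d)$ contains the a.e. limits of its norm-bounded sequences if and only if $A_f$ attains its minimum on $C$ whenever $\|f\|_\infty<1$.*

(b) *On any closed subspace of $L_1(R;\mathbb R^d)$, the minimum of $A_f$ is attained for a residual set of $f$ in the open unit ball of $L_\infty$.*

*Proof.* Statement (a) is Theorem 4.3 with $V=U$. Statement (b) follows from Theorem 5.4(a), since $L_1$ contains no copy of $c_0$ and the restriction map $L_\infty\to V'$ is continuous and open. ∎

For instance, let $\Omega\subset\mathbb R^d$ be any nonempty bounded open set, with Lebesgue measure, and let $V=\{\nabla w;\ w\in W_0^{1,1}(\Omega)\}$. Take a ball $B$ compactly contained in $\Omega$. The gradients of the mollifications of $x_1\mathbf 1_B$ are bounded in $L_1$ and converge a.e. to $e_1\mathbf 1_B$. This limit has a nonzero integral, so it is not in $V$.

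Therefore the minimum of $A_f(\nabla w)$ over $W_0^{1,1}(\Omega)$ is attained for a generic $f$ with $\|f\|_\infty<1$, but not for every such $f$. At the exceptional data, Lemma 5.3(b) shows that every multiplier has a nonzero singular component.

**The entropy.** Let $d=1$ and $\gamma(x)=e^x-x-1$, the main example of [Lé1]. Here, if regular points are generic, then all the points of $O$ are regular.

**Corollary 6.2.** *Let $R$ be finite, let $\gamma(x)=e^x-x-1$, and let $V$ be a closed subspace of $U$. If the norms of $U$ and $L_1$ are equivalent on $V$, then $O$ is nonempty and all its points are regular. Otherwise the regular points are meagre in $D$ for the graph topology.*

*Proof.* Suppose that the norms are equivalent. Since $\gamma(x)\ge|x|-1$, we have $0\in O$. A bounded sequence of $V$ is uniformly integrable. If it converges a.e., it therefore converges in $L_1$, hence in $V$. So $V$ is closed in measure, and Theorem 4.4 applies.

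Otherwise, there are $v_n\in V$ with $\|v_n\|=1$ and $\|v_n\|_1\to0$. For every $\varepsilon>0$ there is $c_\varepsilon$ such that $\theta(x/2)\le\varepsilon\theta(x)+c_\varepsilon|x|$. Hence $I_\theta(v_n/2)\to0$.

By the Kadec–Pełczyński argument [KaP], we can pass to a subsequence and find disjoint sets $A_n$ with
$$\|v_n-v_n\mathbf 1_{A_n}\|\le2^{-n-4},\qquad\sum_nI_\theta(v_n/2)\le1.$$
For finitely supported $(t_n)$, disjointness gives
$$\tfrac12\max_n|t_n|\le\Big\|\sum_nt_nv_n\mathbf 1_{A_n}\Big\|\le2\max_n|t_n|.$$
So $(v_n)$ spans a copy of $c_0$ in $V$, and part (b) or part (c) of Theorem 5.4 applies. ∎
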